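# Distribution-Free Subspace Recovery: The Computational Gain of Multi-Modality Data Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-sparse self-representation has been proposed for clustering objects observed by several sensors, in the expectation that fusion accomplishes more than any single sensor. We prove that it can, and that the gain is computational. The data lie on $K$ subspaces of $\mathbb R^m$ in each of $T$ modalities, which are independent given the cluster. We assume general position and that no subspace contains another, but nothing about angles, inradii or covariances. With one modality, statistical query algorithms need effort of order $m^K$. We show that $O(\log^6K)$ modalities permit exact recovery in time $m^{O(\log^6K)}$, up to a factor independent of the dimension. A lower bound for every $T$ shows that, for statistical query algorithms, both polylogarithms are necessary up to their powers. With more modalities, we obtain a fully polynomial algorithm that also accepts noisy data.

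## I. Introduction

Subspace clustering partitions unlabeled data according to the unknown linear subspaces on which they lie. Ghanem, Panahi, Krim and Kerekes [1] study this problem when each object is recorded by $T$ sensors. The modalities share the partition but have their own subspaces and coefficients. The authors anticipate a gain that grows with $T$, and support it with a condition comparing angles to a multi-modal inradius.

That condition cannot exhibit a gain. The multi-modal convex body projects onto the body of each single modality, so its inradius is no larger than theirs. Whenever the condition holds, every modality already satisfies the criterion of Soltanolkotabi and Candès [3] for sparse subspace clustering [2]. We ask what fusion achieves when no modality is easy on its own.

Without geometric conditions, the general tool for one modality is Generalized PCA [4]. It fits polynomials of degree $K$, at cost $m^{O(K)}$. Other methods need a large inlier fraction [5], [6], smoothed data and a dimension gap [7], or quantitative anti-concentration [8]. Multi-view spectral methods [9], [10] exploit conditional independence, as we do, but depend on singular values of matrices of cluster moments. These can vanish in our setting.

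Co-training [11] is closer in spirit, and Balcan and Blum [12] obtain a distribution-free result for two linearly separable classes. With more classes, one view may provide only a singular noisy channel for the label, and learning through such channels can be hard [13]. Lu [14] and Karchmer [15] construct computational separations between multi-modal and uni-modal supervised learning, and ask whether separations occur in natural problems.

Our results for equally likely clusters are summarized below. Lower bounds concern statistical query (SQ) algorithms. Except in the last row, factors depending only on $K$ are omitted.

| Modalities | Cost | Theorem |
|---|---|---|
| $1$ | at least $m^{K}$ | 3 |
| any $T$ | at least $m^{\Omega(K^{1/T}+\log K/\log(2T+1))}$ | 3 |
| $O(\log^6K)$ | at most $m^{O(\log^6K)}$ | 1 |
| $K^{O(1)}\log m$ | polynomial in $m$ and $K$ | 2 |

The main new ingredient is that polylogarithmically many modalities cannot appear independent to quadratic tests. Its proof adapts random isolation [19], probabilistic polynomials for OR [20] and error reduction for robust polynomials [21]. The algorithm borrows repeated Forster normalization from halfspace learning [16], [17], barycentric spanners from [18], and an energy increment from regularity arguments [27]. The lower bound combines hidden directions [24], equally spaced directions in a plane [25], and lattice rules [26].

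Section II gives the model, the algorithms and the guarantees. Section III concludes, and the appendices contain the proofs.

## II. Distribution-Free Subspace Fusion

### A. Problem Formulation

An object has a hidden label $y\in[K]$, where $K\ge2$ and $\pi_k=\Pr(y=k)\ge\alpha$. We observe $x(1),\dots,x(T)\in\mathbb R^m$, which are **independent given $y$**. Modalities of smaller dimension are padded with zeros. The algorithm knows $K$ and $\alpha$ and draws independent unlabeled objects. Some independence is essential, since $T$ copies of one measurement are no more useful than one.

**Definition 1.** The data follow the *union of subspaces (UoS) model* if every modality $t$ has subspaces $S_1(t),\dots,S_K(t)$, none containing another, with this property: given $y=k$, the vector $x(t)$ lies in $S_k(t)$ almost surely, and lies in any given proper subspace of $S_k(t)$ with probability zero.

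For instance, one may take any $K$ distinct hyperplanes with arbitrary densities on them.

We count operations on real numbers at unit cost. The linear programs and singular value decompositions below involve well-scaled data and tolerate small errors, so they can be run on rounded inputs.

### B. Unavoidable Dependence Between Modalities

Put
$$L=\lceil\log_2K\rceil,\quad B=800L^2,\quad d=12800L^4,\quad T_0=Bd,\quad \tau=4^{-T_0-1}.$$

**Lemma 1.** Let $p$ be a probability vector on $A\subseteq[K]$. For $t\in[T_0]$ and $j\in A$, let $v_{t,j}:A\to[0,\infty)$ satisfy $v_{t,j}(j)=0$, and put $v_{t,0}\equiv1$. Then there are $j_1,\dots,j_{T_0}\in A\cup\{0\}$ such that
$$\Big|\sum_{k\in A}p_k\prod_{t=1}^{T_0}v_{t,j_t}(k)-1\Big|>\tau. \tag{1}$$

In our application, $v_{t,j}(k)$ is a normalized mean squared distance from cluster $k$ to $S_j(t)$. The lemma requires no lower bound on $p_k$ and no upper bound on $v_{t,j}$. It is proved in Appendix A.

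The lemma is related to the theorem that partitioning an $n$-dimensional discrete box into sub-boxes that are proper in every coordinate takes $2^n$ parts [22]. It shows that covering all points equally often takes $\exp(\Omega(n^{1/6}))$ such boxes. To see this, let $p_k$ be proportional to the volume of box $k$, and let $v_{t,j}(k)$ be the normalized indicator of its $t$-th side at a point missed by box $j$.

### C. Cross-Modal Feature Pursuit

For $a,b\in\mathbb R^K$, write $\langle a,b\rangle=\sum_k\pi_ka_kb_k$ and $\|a\|^2=\langle a,a\rangle$. Products of such vectors are entrywise, and $|\cdot|$ denotes the Euclidean norm. For a bounded function $f$ of modality $t$, define
$$v(f)=\big(\mathbb E[f(x(t))\mid y=k]\big)_k,\qquad \|f\|_1=\mathbb E|f(x(t))|.$$
Conditional independence and $\pi_k\ge\alpha$ give
$$\mathbb E\prod_{t\in I}f_t(x(t))=\Big\langle1,\prod_{t\in I}v(f_t)\Big\rangle,\qquad \alpha\max_k|v(f)_k|\le\langle1,|v(f)|\rangle\le\|f\|_1, \tag{2}$$
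where the absolute value inside the inner product is entrywise.

Each modality carries a weight $r_t:\mathbb R^m\to[\beta,1]$, which acts as a soft selection of data. Set
$$u_t=\frac{v(r_t)}{\mathbb Er_t},\qquad \sigma_t(f)=v(f)-(\mathbb Ef)u_t.$$
The vector $\sigma_t(f)$ measures what $f$ reveals about the label beyond $r_t$. It cannot be observed directly, but (2) lets us estimate its inner products with products of features from other modalities.

Let $\mathcal Q$ be the space of polynomials of degree at most two on $\mathbb R^m$. Put $D=\dim\mathcal Q$ and $\lambda=\beta/(12D)$.

**Definition 2.** A *frame* for $\rho:\mathbb R^m\to[0,1]$ consists of a vector-valued function $z$ with at most $D$ coordinates and $|z|\le1$, and a function $\omega\ge0$, such that
$$\mathcal F:=\{\rho\,(a\cdot z)\}_a=\{\omega q:q\in\mathcal Q\},\qquad \|\rho\,(a\cdot z)\|_1\ge\lambda|a|\quad\text{for all }a. \tag{3}$$

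In particular, $\Pr(\omega>0)\ge\lambda$. Given frames $\mathcal F_t$, a *test of order $R$* consists of a nonzero $f\in\mathcal F_t$ and nonzero functions $h_s\in\mathcal F_s\cup\{r_s\}$, for $s$ in a set $I$ of at most $R-1$ other modalities. Its *witness* and *strength* are, respectively,
$$\psi=\prod_{s\in I}\frac{v(h_s)}{\|h_s\|_1},\qquad \frac{|\langle\sigma_t(f),\psi\rangle|}{\|f\|_1}.$$

A strong test may involve only a $1/\mathrm{poly}(m)$ fraction of the data. Algorithm 1 accumulates such tests until together they involve a constant fraction. Its parameters are a set $\mathcal T$ of modalities, an order $R\ge2$ and a level $\kappa\in(0,1]$. Put
$$\kappa'=\tfrac\kappa4(\alpha/8)^R,\qquad \gamma=\kappa^2(\alpha/8)^{5R}.$$

**Algorithm 1: Feature pursuit**

Initialize $\rho_t=r_t$ and an empty list for every $t\in\mathcal T$. Repeat the following steps.

1. Estimate each $\mathbb E\rho_t/\mathbb Er_t$ to within $1/6$. If an estimate is below $1/2$, return $t$ and a signed sum $g$ of the functions in its list.
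2. Compute a frame for every $\rho_t$.
3. Either certify that all tests have strength at most $\kappa$ and return the frames, or find a test of strength at least $\kappa'$.
4. Scale the function of that test as $f=\rho_t(a\cdot z_t)$ with $|a|=1$. Add it and its witness to the list of $t$, and replace $\rho_t$ by $\rho_t-|f|$.

Appendix B specifies the subroutines and proves the following guarantee.

**Lemma 2.** Algorithm 1 uses $(m|\mathcal T|/(\alpha\beta\kappa))^{O(R)}\,\mathrm{polylog}(2/\delta)$ samples, operations and evaluations of the weights. With probability at least $1-\delta$, it returns one of the following:

- **(a)** a modality $t$ and a function $g$ with $|g|\le r_t$ and $\|\sigma_t(g)\|\ge\gamma\,\mathbb Er_t$;
- **(b)** frames in which every test of order $R$ has strength at most $\kappa$.

The gain $\gamma$ depends on neither $m$ nor $\beta$. This is what allows the procedure to be iterated without increasing the exponent of $m$.

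### D. Finding Clusters in the Data

Algorithm 2 uses $T_0$ modalities, with parameters
$$R=T_0,\qquad \kappa=\frac{\alpha\tau(3/4)^{T_0}}{T_0},\qquad L_0=\Big\lceil\frac{72}{\alpha^2\gamma^2}\Big\rceil,\qquad \beta=4^{-L_0}. \tag{4}$$

**Algorithm 2: One attempt to split the data**

1. Initialize $r_t\equiv1$ for all $t$.
2. Run Algorithm 1. In case (a), replace $r_t$ by $r_t/2\pm g/4$ with a fair random sign, and repeat this step. Abort if a modality receives $L_0$ updates.
3. In case (b), draw for every $t$ a fresh set of $Km$ vectors $x(t)$ with $\omega_t(x(t))>0$. Let $U_t$ be their span.
4. Return any $U_t$ that contains some, but not all, vectors of a fresh sample from modality $t$.

After a successful attempt, we recurse on the objects inside and outside $U_t$.

### E. Theoretical Discussion

**Theorem 1.** In the UoS model with $T\ge T_0=O(\log^6K)$ modalities, an algorithm recovers all the subspaces $S_k(t)$ exactly, up to a common permutation of the labels, with probability at least $1-\delta$. Its sample size and running time are at most
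$$C(K,\alpha)\;T\;m^{O(\log^6K)}\log(2/\delta).$$
The constant in the exponent is absolute.

The bound is uniform over all arrangements and distributions in Definition 1. In particular, the subspaces may be hyperplanes at arbitrarily small angles. Once they are known, any one sensor classifies new objects without error.

The factor $C(K,\alpha)=\exp((2/\alpha)^{O(\log^6K)})$ is very large. Theorem 1 therefore concerns growth with the dimension and does not provide a practical method. Additional modalities remove this factor and also permit noise.

**Definition 3.** Modality $t$ *resolves* the pair $\{k,l\}$ if there are $q_1,\dots,q_K\in\mathcal Q$ such that $q_y(x(t))=\max_jq_j(x(t))$ almost surely, and $q_k(x(t))\ne q_l(x(t))$ almost surely within at least one of the clusters $k,l$.

Taking $q_j=-\operatorname{dist}^2(\cdot,S_j(t))$ covers the UoS model. It also covers corrupted data in which each point remains strictly nearest to its own subspace. No margin is required.

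**Theorem 2.** There is an absolute constant $C$ with the following property. Suppose that the modalities are independent given $y$, and that every pair of clusters is resolved by at least $(2/\alpha)^C\log(mT/\delta)$ of them. Then an algorithm running in time $\mathrm{poly}(m,T,1/\alpha,\log(1/\delta))$ returns, with probability at least $1-\delta$, a classifier whose error is at most $\delta$ up to a permutation of the labels.

Different pairs may be resolved by different sensors. The remaining sensors may be uninformative, and the algorithm need not know which they are.

**Definition 4.** An *SQ algorithm* [23] with tolerance $\zeta$ accesses the data by adaptively requesting expectations of Borel functions with values in $[-1,1]$. Each answer may have error up to $\zeta$. The *accuracy* of a classifier is its probability of returning the correct label, maximized over permutations of the labels.

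**Theorem 3.** Let $K$ be an odd prime and $m=2n$. Let $\ell\ge0$ be an integer with
$$\min\{(2T+1)^\ell,(2\ell+1)^T\}\le K,$$
or let $T=1$ and $\ell=K-1$. For every SQ algorithm making $q$ queries of tolerance $\zeta$, there is a UoS model on which its expected accuracy is at most
$$\frac1K+\frac1{\sqrt n}+\frac{q}{\zeta^2\binom{n+\ell}{\ell+1}}.$$
The model has equally likely clusters, with densities on hyperplanes.

For fixed $K$ and growing $m$, accurate clustering thus requires $q/\zeta^2=\Omega(m^{\ell+1})$. This has three consequences.

- One modality requires exponent $K$, the degree used by Generalized PCA.
- A polylogarithmic exponent requires $T=\Omega(\log K/\log\log K)$.
- With polylogarithmic $T$, the exponent is $\Omega(\log K/\log\log K)$.

As usual, an SQ bound is evidence of hardness and does not apply to every algorithm. The algorithm of Theorem 1 uses empirical averages, except when it computes frames and spans. Theorems 1–3 are proved in Appendices C–E.

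## III. Conclusion

Polylogarithmically many conditionally independent sensors give a polylogarithmic exponent of the dimension in exact subspace recovery, whereas SQ algorithms need exponent $K$ with one sensor. No quantitative separation of the subspaces is involved. We do not know whether the sixth power can be lowered to the first, or whether the factor in Theorem 1 can be made quasi-polynomial. The gross sparse errors of [1] are covered only when they preserve the hypotheses of Theorem 2.

## Appendix A: Proof of Lemma 1

We construct a polynomial $P$ in variables $z_{t,j}$, affine in each block $(z_{t,j})_{j\in A}$. It will be close to one at the all-ones point $\mathbf1$ and small at each point $z^k=(v_{t,j}(k))_{t,j}$.

**Soft thresholds.** Partition $[T_0]$ into $B$ groups of size $d$. For a group $G$, define
$$\Phi_{G,j,\theta}(z)=\sum_{\substack{b\in\{0,1\}^G\\ \sum_tb_t\le\theta d}}\ \prod_{t\in G}\Big(\frac{z_{t,j}}2\Big)^{b_t}\Big(1-\frac{z_{t,j}}2\Big)^{1-b_t}.$$
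The absolute values of its coefficients sum to at most $2^d$.

For $x\ge0$, we have $x/2+|1-x/2|=\max(1,x-1)$. For nonnegative $z$, put
$$\bar q_{G,j}(z)=\frac1d\sum_{t\in G}\frac{z_{t,j}/2}{\max(1,z_{t,j}-1)},\qquad W_G(z)=\prod_{t\in G}\max\big(1,\max_jz_{t,j}\big).$$

Over all $b\in\{0,1\}^G$, the signed products defining $\Phi$ sum to one. Their absolute values are at most $W_G$ times the probabilities of a product Bernoulli law with average mean $\bar q_{G,j}$. Set
$$\Delta=\frac1{8L},\qquad \varepsilon=e^{-2d\Delta^2}=e^{-400L^2}.$$
Then $|\Phi|\le W_G$ always, and Hoeffding's inequality gives
$$|\Phi|\le\varepsilon W_G\ \text{ if }\bar q_{G,j}\ge\theta+\Delta,\qquad |1-\Phi|\le\varepsilon W_G\ \text{ if }\bar q_{G,j}\le\theta-\Delta. \tag{5}$$

**Isolation.** Independently for each group, choose $i$ uniformly from $[2L]$ and $s$ uniformly from $\{2,\dots,L+2\}$. Include each element of $A$ in a set $J$ independently with probability $2^{-s}$. Define
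$$Q_G=1-\sum_{j\in J}\Phi_{G,j,(2i-1)\Delta},\qquad P=\prod_GQ_G.$$

Fix $k$ and $G$. For $0\le i\le2L$, let
$$A_i=\{j:\bar q_{G,j}(z^k)\le2i\Delta\},\qquad n_i=|A_i|.$$
Since $v_{t,k}(k)=0$, we have $1\le n_0\le\dots\le n_{2L}\le2^L$. At least half of the indices $i\in[2L]$ therefore satisfy $n_i\le2n_{i-1}$.

Call $G$ *successful for $k$* if $J\cap A_i$ has exactly one element and that element belongs to $A_{i-1}$. For every $i$, one allowed value of $s$ gives $2^{-s}n_i\in(1/8,1/4]$. If also $n_i\le2n_{i-1}$, the conditional probability of success is
$$n_{i-1}2^{-s}(1-2^{-s})^{n_i-1}\ge\frac1{16}\cdot\frac34.$$
Thus each group succeeds with probability at least $3/(128(L+1))\ge1/(100L)$.

The expected number of successful groups is at least $8L$. By the Chernoff bound, fewer than $4L$ succeed with probability at most $e^{-L}<1/K$. We may therefore fix the random choices so that every $k$ has at least $4L$ successful groups.

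**Values of $P$.** At $z^k$, we always have $|Q_G|\le2KW_G$. For a successful group, (5) gives $|Q_G|\le K\varepsilon W_G$. Writing $W=\prod_GW_G$, we obtain
$$|P(z^k)|\le(2K)^B\varepsilon^{4L}W(z^k)\le e^{1200L^3-1600L^3}W(z^k)\le\frac{W(z^k)}{8K}. \tag{6}$$

At $\mathbf1$, we have $W_G=1$ and $\bar q_{G,j}=1/2\ge2i\Delta$. Hence $P(\mathbf1)\ge(1-K\varepsilon)^B\ge3/4$. Finally, the absolute values of the coefficients of $P$ sum to at most $(1+K2^d)^B\le4^{T_0}$.

**Contradiction.** Suppose that (1) fails for every tuple. Each monomial of $P$ uses at most one variable from each block, so
$$\Big|\sum_kp_kP(z^k)-P(\mathbf1)\Big|\le4^{T_0}\tau=\frac14.$$

For a fixed $k$, choose each $j_t\in A\cup\{0\}$ to maximize $v_{t,j_t}(k)$. All terms of the sum in (1) are nonnegative, so $p_kW(z^k)\le1+\tau\le2$. Now (6) gives $|\sum_kp_kP(z^k)|\le1/4$. It follows that $P(\mathbf1)\le1/2$, a contradiction. ∎

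## Appendix B: Proof of Lemma 2

Every estimate uses fresh samples. We divide the failure probability among the steps and argue on the event that all of them succeed.

**Frames.** Step 2 is reached only when $\mathbb E\rho_t\ge\beta/3$. We use the following result [17, Theorem 1.5]. Given $n$ nonzero vectors in $\mathbb R^D$, a randomized strongly polynomial algorithm finds, with high probability, one of the following:

- an invertible $A$ for which the normalized vectors $A\phi/|A\phi|$ have second moment matrix at least $I/(2D)$;
- a proper subspace $V$ containing more than $n\dim V/D$ of the vectors.

Both outputs can be checked, so the failure probability can be reduced by repetition. In the second case, we repeat the procedure inside $V$. This ends with a subspace $V$ containing at least a fraction $\dim V/D$ of the vectors, and an isomorphism $A:V\to\mathbb R^{\dim V}$ with the first property on $V$.

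Let $\phi(x)$ list the monomials of degree at most two. It includes $1$, so it never vanishes. Apply the procedure to samples of $\phi(x(t))$ accepted with probability $\rho_t(x(t))$, and set
$$z=\mathbf1_{\{\phi\in V\}}\frac{A\phi}{|A\phi|},\qquad \omega=\mathbf1_{\{\phi\in V\}}\frac{\rho_t}{|A\phi|}.$$
The equality of spaces in (3) holds, and the empirical second moment matrix of $z$ is at least $I/(2D)$.

The sets $\{\phi\in V:(a\cdot A\phi)^2>s|A\phi|^2\}$ are intersections of a subspace with a quadratic threshold set. They form a class of VC dimension $O(D^2)$. A polynomial sample estimates all their probabilities to within $1/(4D)$.

Integrating over $s\in[0,1]$ shows that, for every unit $a$, the mean of $(a\cdot z)^2$ under the reweighted law is at least $1/(4D)$. Since $|a\cdot z|\ge(a\cdot z)^2$, we obtain the inequality in (3).

**Searching for a test.** Enumerate $t$, the set $I$, and the indices at which $h_s=r_s$. At those indices, use the one-dimensional space spanned by $r_s$. In coordinates, the expression
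$$M(f,(h_s))=\Big\langle\sigma_t(f),\prod_{s\in I}v(h_s)\Big\rangle$$
is a tensor of order at most $R$. It is a sum of $K$ rank-one tensors, and its entries can be estimated by (2). In each mode, the $L^1$ norm is a norm $N$ satisfying $\lambda|b|\le N(b)\le|b|$.

For each mode, let $\widehat N$ be the empirical version of $N$. Uniform convergence over the unit ball gives $N/2\le\widehat N\le2N$. Let $M_s$ be the flattening of $M$ along that mode. Estimation followed by truncation gives a matrix $\widehat M_s$ of rank at most $K$, within $\varepsilon$ of $M_s$ in operator norm.

We use the theorem of Awerbuch and Kleinberg [18]. For a compact set spanning a $q$-dimensional space, polynomially many linear optimizations produce $q$ of its elements that express every element with coefficients in $[-2,2]$. Apply this to
$$\{\widehat M_sb:\widehat N(b)\le1\},$$
over which optimization is a linear program.

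We obtain at most $K\le1/\alpha$ vectors $b_i$ with $N(b_i)\le2$. For every $b$ with $N(b)\le1$, there are coefficients $|c_i|\le4$ such that $\widehat M_s(b-\sum_ic_ib_i)=0$. Consequently,
$$\Big|M_s\Big(b-\sum_ic_ib_i\Big)\Big|\le\frac{9\varepsilon}{\alpha\lambda}.$$

Let $\Theta$ be the largest value of $|M|$ over the at most $K^R$ tuples of these vectors. Replacing the arguments one mode at a time bounds the strength of every test by
$$(4/\alpha)^R\Big(\Theta+\frac{9R\varepsilon}{\alpha}(2/\lambda)^R\Big).$$
Choose $\varepsilon$ so that the second term contributes at most $\kappa/2$.

Put $\theta_0=(\kappa/8)(\alpha/4)^R$ and estimate the value of each tuple to within $\theta_0$. If all estimates are below $3\theta_0$ in absolute value, then $\Theta\le4\theta_0$ and all strengths are at most $\kappa$. Otherwise, some tuple has absolute value at least $2\theta_0$, and hence strength at least $2\theta_0/2^R=\kappa'$. This implements Step 3.

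**Termination and cost.** Each pass through Step 4 lowers some $\mathbb E\rho_t$ by at least $\lambda$. There are at most $|\mathcal T|/\lambda$ passes.

Each pass multiplies $\rho_t$ by $1-|a\cdot z_t|$. All stored functions can therefore be evaluated with one evaluation of $r_t$ and polynomially many further operations. Every accuracy used here or below has reciprocal at most $(m|\mathcal T|/(\alpha\beta\kappa))^{O(R)}$, which gives the stated cost.

**Choosing the signs.** Suppose that Step 1 stops at modality $t$, with functions $f_i$ and witnesses $\psi_i$. Put $m_i=\|f_i\|_1$. Then
$$\sum_i|f_i|=r_t-\rho_t\le r_t,\qquad S:=\sum_im_i\ge\mathbb Er_t/3.$$

Set $p_i=m_i/S$ and $G_{ij}=\langle\sigma_t(f_i),\psi_j\rangle/m_i$. After changing the signs of the $f_i$, we have $G_{ii}\ge\kappa'$. By (2),
$$\|\psi_j\|\le\alpha^{-R},\qquad |G_{ij}|\le2\alpha^{-R}.$$

The matrix $(\sqrt{p_ip_j}\,G_{ij})$ has rank at most $1/\alpha$ and trace at least $\kappa'$. Its squared Frobenius norm is therefore at least $\alpha\kappa'^2$. It follows that
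$$\sum_{i,j}p_ip_j|G_{ij}|\ge\alpha^{R+1}\kappa'^2/2.$$

Some column $j$ has $\sum_ip_i|G_{ij}|$ at least this large. By estimating the numbers $m_iG_{ij}$, we find a column $j$ and signs $\epsilon_i$ with
$$\sum_i\epsilon_im_iG_{ij}\ge S\alpha^{R+1}\kappa'^2/4.$$
For $g=\sum_i\epsilon_if_i$, we have $|g|\le r_t$. The Cauchy–Schwarz inequality gives
$$\|\sigma_t(g)\|\ge\frac{\alpha^{2R+1}\kappa'^2}{12}\,\mathbb Er_t\ge\gamma\,\mathbb Er_t.\qquad∎$$

## Appendix C: Proof of Theorem 1

Definition 1 has two consequences. First, every subspace has probability zero or one within each cluster. Second, $m$ independent vectors from cluster $k$ almost surely span $S_k(t)$, even after their law is conditioned on an event of positive probability.

Any split returned by Algorithm 2 thus divides the labels into two nonempty sets, almost surely. Each side is again a UoS model with weights at least $\alpha$, and can be sampled by rejection. It suffices to bound the probability of splitting a set $A$ of at least two labels. Expectations below refer to this sub-mixture.

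**A potential.** Fix $l\in A$. For a weight $r$ with $u=v(r)/\mathbb Er$, define
$$\Psi(r)=u(l)+\frac\alpha4\|u\|^2.$$
Since $u\ge0$ and $\langle1,u\rangle=1$, both $u(l)$ and $\|u\|^2$ are at most $1/\alpha$. Therefore
$$\Psi(1)\ge1,\qquad \Psi(r)\le2/\alpha,\qquad \Psi(r)\ge1\ \Longrightarrow\ u(l)\ge3/4. \tag{7}$$

Consider outcome (a), and let $r^\pm=r/2\pm g/4$. These functions lie between $r/4$ and $3r/4$ and sum to $r$. In particular, all weights in the algorithm remain at least $\beta$.

Let $u^\pm$ be the corresponding normalized vectors, and put $p^\pm=\mathbb Er^\pm/\mathbb Er$. Then
$$u=p^+u^++p^-u^-,\qquad \|u^\pm-u\|=\frac{\|\sigma_t(g)\|}{4\mathbb Er^\pm}\ge\frac\gamma3.$$
Hence
$$p^+\Psi(r^+)+p^-\Psi(r^-)\ge\Psi(r)+\alpha\gamma^2/36.$$

At least one sign raises the potential by $\alpha\gamma^2/36$. Call such a sign *correct*. By (4) and (7), no modality can receive $L_0$ correct updates in succession.

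Run each call of Algorithm 1 with failure probability $1/(2T_0L_0)$. With probability at least $2^{-T_0L_0-1}$, all calls succeed and all signs are correct. In that event, the attempt reaches outcome (b) with $u_t(l)\ge3/4$ for every $t$.

**A frame lies inside a subspace.** For $j\in A$, put
$$f_{t,j}=\omega_t\operatorname{dist}^2(\cdot,S_j(t))\in\mathcal F_t.$$
Suppose that all these nonnegative functions have positive mean. Define
$$w_{t,j}=\frac{v(f_{t,j})}{\|f_{t,j}\|_1},\qquad w_{t,0}=u_t,\qquad Z=\Big\langle1,\prod_tu_t\Big\rangle\ge\alpha(3/4)^{T_0}.$$
Note that $w_{t,j}(j)=0$ and that every entry of $u_t$ is positive.

For any tuple $(j_t)$,
$$\prod_tw_{t,j_t}-\prod_tu_t=\sum_t(w_{t,j_t}-u_t)\prod_{s<t}w_{s,j_s}\prod_{s>t}u_s.$$
Each difference $w_{t,j_t}-u_t$ is either zero or $\sigma_t(f_{t,j_t})/\|f_{t,j_t}\|_1$. The product accompanying it is a witness. Outcome (b) therefore gives
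$$\Big|\Big\langle1,\prod_tw_{t,j_t}\Big\rangle-Z\Big|\le T_0\kappa\le\tau Z.$$
This contradicts Lemma 1, applied with
$$p_k=\frac{\pi_k\prod_tu_t(k)}Z,\qquad v_{t,j}(k)=\frac{w_{t,j}(k)}{u_t(k)}.$$

Thus some $f_{t,j}$ vanishes almost surely, and Step 3 gives $U_t\subseteq S_j(t)$. Among the $Km$ vectors drawn there, at least $m$ belong to one cluster $k$. Hence $S_k(t)\subseteq U_t$. Since no subspace contains another, $U_t=S_j(t)$.

A sample of size $O(\alpha^{-1}\log(2K))$ contains every cluster with probability at least $1/2$. On that event, Step 4 returns a split.

**Repetition.** Make $O(2^{T_0L_0}\log(K/\delta))$ attempts on each set of labels, stopping any attempt that exceeds its time bound. Declare the set a single cluster if no attempt splits it. Fewer than $2K$ sets are examined, so all clusters are separated with probability at least $1-\delta/2$.

Finally, draw $m$ fresh objects from each cluster and take spans in every modality. Lemma 2 and (4) give the running time. ∎

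## Appendix D: Proof of Theorem 2

Use Algorithm 1 with $r_t\equiv1$, $\beta=1$, $R=2$ and $\kappa=\alpha^2/8$. Then $\sigma_t(f)=v(f)-\mathbb Ef$, and $1/\gamma$ is polynomial in $1/\alpha$. The hypotheses pass to sub-mixtures, so we first describe a single split.

**Informative functions exist.** Suppose that modality $t$ resolves $\{k,l\}$. We claim that every frame contains $f$ with $\|f\|_1=1$ and $\|\sigma_t(f)\|\ge\sqrt\alpha/2$.

Set $f_j=\omega(q_j-\sum_i\pi_iq_i)$. Then $\sum_j\pi_jf_j=0$, and $f_y=\max_jf_j$ almost surely. Thus
$$\sum_j\pi_j\sigma_t(f_j)_j=\mathbb E\max_jf_j\ge\mathbb E\sum_j\pi_j(f_j)_+=\frac12\sum_j\pi_j\|f_j\|_1.$$
Unless all $f_j$ vanish almost surely, some nonzero $f_j$ satisfies $\sigma_t(f_j)_j\ge\|f_j\|_1/2$, which proves the claim.

If they all vanish, then $\omega(q_k-q_l)=0$ almost surely. Hence $\omega$ vanishes on one of the two clusters, say $k$. The function $\omega\in\mathcal F_t$ then satisfies $\sigma_t(\omega)_k=-\|\omega\|_1\ne0$, and the claim again follows.

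**Collecting features.** Suppose that the mixture has at least two clusters and that $\mathcal T$ contains $K$ modalities resolving a pair of them. The $K$ vectors supplied by the claim are orthogonal to $1$, so they are linearly dependent. After normalization, their Gram matrix is singular. By Gershgorin's theorem, it has an off-diagonal entry of absolute value at least $1/(K-1)\ge\alpha$.

For the corresponding functions $f$ and $h$,
$$|\langle\sigma_t(f),v(h)\rangle|=|\langle\sigma_t(f),\sigma_s(h)\rangle|\ge\alpha^2/4>\kappa.$$
Outcome (b) is therefore impossible. If the mixture has only one cluster, then $\sigma_t=0$ and outcome (a) is impossible.

For a parameter $\eta$ chosen below, put
$$\Delta=\alpha\gamma^2/40,\qquad T_1=\lceil2\Delta^{-2}\log(2/\eta)\rceil.$$
Call Algorithm 1 repeatedly, removing the returned modality after each outcome (a). If every pair has $T_1+K$ resolving modalities, we either recognize a single cluster or collect $T_1$ features $g_t$ from distinct modalities.

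**Splitting.** Let $X\in[-1,1]^{T_1}$ be the vector of these features, and let $\mu_k$ be its mean in cluster $k$. Since $\sum_t\|\sigma_t(g_t)\|^2\ge\gamma^2T_1$, some pair satisfies $|\mu_k-\mu_l|^2\ge\gamma^2T_1$.

For fixed $a\in[-1,1]^{T_1}$, conditional independence and Hoeffding's inequality give
$$\Pr\big(|a\cdot(X-\mu_y)|>\Delta T_1\mid y\big)\le\eta. \tag{8}$$

Draw two samples, each large enough to contain every cluster with probability at least $1-\delta/(16K)$. Let $X'$ and $X''$ belong to clusters $k$ and $l$ in the first sample. Apply (8) with $a=(\mu_k-\mu_l)/2$. Except with probability $2\eta$,
$$(X'-X'')\cdot(\mu_k-\mu_l)\ge(\gamma^2-4\Delta)T_1.$$

For one of $a=X'$ or $a=X''$, the cluster means of $a\cdot X/T_1$ therefore have range at least $\gamma^2/4$. Two consecutive means differ by at least $10\Delta$.

Try every vector $a$ of the first sample, and sort the values $a\cdot X/T_1$ on the second. Outside the events in (8), every value is within $\Delta$ of its cluster mean. Some candidate then has a gap of length at least $8\Delta$.

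Choose any such gap and split at its midpoint. Every cluster mean is at least $3\Delta$ from that point, and there are means on both sides. By (8), the rule separates two nonempty sets of clusters with error at most $\eta$ within each cluster.

**Recursion.** Route fresh samples through the rules already constructed. Compare this execution with an ideal one that routes them by their true labels. Each sample is misrouted with probability at most $K\eta$.

The ideal execution uses $\mathrm{poly}(m,T,1/\alpha,\log(1/\delta))$ samples and applications of (8). This bound does not depend on $\eta$, since $T_1\le T$. Choose $\eta$ to be $\delta$ divided by a sufficiently large polynomial in these quantities. With probability at least $1-\delta$, the two executions agree and succeed. The final classification error is at most $K\eta\le\delta$.

For this choice of $\eta$, we have $T_1+K\le(2/\alpha)^C\log(mT/\delta)$. ∎

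## Appendix E: Proof of Theorem 3

**The instances.** We first choose $h\in\{1,\dots,K-1\}^T$ such that
$$\nu\cdot h\not\equiv0\pmod K\quad\text{for all }\nu\in\mathbb Z^T\text{ with }0<\|\nu\|_1\le\ell. \tag{9}$$
For $T=1$, take $h=1$. Otherwise, the hypothesis gives $\ell<K$ and at most $(K-1)/2$ relevant pairs $\pm\nu$. A uniformly random $h$ violates (9) for each pair with probability at most $1/(K-1)$. Hence a suitable $h$ exists.

Identify $\mathbb R^m$ with $\mathbb C^n$. For a unit vector $b$, write a standard complex Gaussian vector as $Zb+x_\perp$. Let $\mu_b$ be the law of $\pm|Z|b+x_\perp$, with an independent fair sign. This law has a density on the real hyperplane $\{\operatorname{Im}(b^*x)=0\}$.

For a tuple $a=(a_1,\dots,a_T)$ of unit vectors, put $\mu_a=\bigotimes_t\mu_{a_t}$ and $a^\theta=(e^{i\theta_t}a_t)_t$. Give cluster $k$ the law $\mu_{a^{\theta_k}}$, where $\theta_k=\pi kh/K$. The $K$ hyperplanes in each modality are distinct.

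We choose the $a_t$ independently and uniformly. Let $\mathbb E_0$ denote expectation under the standard Gaussian law on $(\mathbb C^n)^T$.

**Fourier expansion of a query.** Fix a bounded Borel function $\varphi$, and let $F(a)=\int\varphi\,d\mu_a$. Averaging $\mu_{a^\theta}$ over $\theta\in[0,\pi)^T$ gives the Gaussian law. The Fourier components of $F$ under $a\mapsto a^\theta$ are therefore
$$F_\nu(a)=(\mathcal R_\nu\varphi)(a):=\mathbb E_0\big[\varphi(x)\overline{\chi_\nu(a,x)}\big],\qquad \chi_\nu(a,x)=\prod_t\Big(\frac{a_t^*x(t)}{|a_t^*x(t)|}\Big)^{2\nu_t}.$$
They are orthogonal in $L^2(a)$ and satisfy $F_\nu(a^\theta)=e^{2i\nu\cdot\theta}F_\nu(a)$. Also, $F_0=\mathbb E_0\varphi$.

The function $(Z/|Z|)^j$ has unit norm and is orthogonal to all polynomials in $Z,\bar Z$ of degree less than $|j|$. By the Hermite expansion, its correlation at two standard complex Gaussians with correlation $c$ has modulus at most $|c|^{|j|}$. The kernel of $\mathcal R_\nu\mathcal R_\nu^*$ is thus bounded in modulus by $\prod_t|a_t^*a_t'|^{2|\nu_t|}$.

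For independent uniform unit vectors in $\mathbb C^n$, we have $\mathbb E|b^*b'|^{2j}=\binom{n+j-1}{j}^{-1}$. Schur's test yields
$$\|\mathcal R_\nu\|^2\le\prod_t\binom{n+|\nu_t|-1}{|\nu_t|}^{-1}\le\binom{n+\|\nu\|_1-1}{\|\nu\|_1}^{-1}. \tag{10}$$
The last inequality holds because every monomial of degree $\|\nu\|_1$ in $n$ variables factors into monomials of degrees $|\nu_t|$.

Now decompose $\varphi$ under the rotations $x(t)\mapsto e^{i\theta_t}x(t)$. Each $\mathcal R_\nu$ acts on only one component, and different $\nu$ use orthogonal components. Hence (10) gives
$$\mathbb E_a|F(a)-\mathbb E_0\varphi|^2\le\frac{\mathbb E_0\varphi^2}{n}. \tag{11}$$

Averaging over the clusters retains only frequencies with $\nu\cdot h\equiv0\pmod K$. By (9) and (10),
$$\mathbb E_a\Big|\frac1K\sum_kF(a^{\theta_k})-\mathbb E_0\varphi\Big|^2\le\frac{\mathbb E_0\varphi^2}{N},\qquad N=\binom{n+\ell}{\ell+1}. \tag{12}$$

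**The oracle.** Fix the random choices of the algorithm. Answer a query by $\mathbb E_0\varphi$ whenever this answer is within tolerance, and by its true expectation otherwise.

Consider the execution in which every answer is $\mathbb E_0\varphi$. Its queries and its output classifier $\hat y$ do not depend on $a$. By (12) and Chebyshev's inequality, the actual execution differs from it with probability at most $q/(\zeta^2N)$.

Let $F^{(j)}$ correspond to the indicator of $\{\hat y=j\}$, and let $P_j$ be the Gaussian probability of that set. Since $\sum_jP_j=1$, the accuracy of $\hat y$ under any permutation is at most
$$\frac1K+\frac1K\sum_k\Big(\sum_j|F^{(j)}(a^{\theta_k})-P_j|^2\Big)^{1/2}.$$
By (11), the expectation of this expression is at most $1/K+n^{-1/2}$.

Add the probability that the executions differ, and average over the random choices of the algorithm. The stated bound holds on average over $a$, and hence for some $a$. ∎

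## References

[1] S. Ghanem, A. Panahi, H. Krim and R. A. Kerekes, "Robust group subspace recovery: A new approach for multi-modality data fusion," *IEEE Sensors J.*, 2020. arXiv:2006.10657.

[2] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[3] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, 2012.

[4] R. Vidal, Y. Ma and S. Sastry, "Generalized principal component analysis (GPCA)," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2005.

[5] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," *COLT*, 2013.

[6] G. Lerman and T. Zhang, "The sharp phase transition of Tyler's M-estimator for robust subspace recovery," arXiv:2606.06782, 2026.

[7] A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan, "Smoothed analysis in unsupervised learning via decoupling," *FOCS*, 2019.

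[8] A. Bakshi and P. K. Kothari, "List-decodable subspace recovery: Dimension independent error in polynomial time," *SODA*, 2021.

[9] K. Chaudhuri, S. M. Kakade, K. Livescu and K. Sridharan, "Multi-view clustering via canonical correlation analysis," *ICML*, 2009.

[10] A. Anandkumar, D. Hsu and S. M. Kakade, "A method of moments for mixture models and hidden Markov models," *COLT*, 2012.

[11] A. Blum and T. Mitchell, "Combining labeled and unlabeled data with co-training," *COLT*, 1998.

[12] M.-F. Balcan and A. Blum, "A discriminative model for semi-supervised learning," *J. ACM*, 2010.

[13] I. Diakonikolas, M. Ma, L. Ren and C. Tzamos, "Statistical query hardness of multiclass linear classification with random classification noise," arXiv:2502.11413, 2025.

[14] Z. Lu, "On the computational benefit of multimodal learning," *ALT*, 2024.

[15] A. Karchmer, "On stronger computational separations between multimodal and unimodal machine learning," *ICML*, 2024.

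[16] I. Diakonikolas, D. M. Kane and C. Tzamos, "Forster decomposition and learning halfspaces with noise," *NeurIPS*, 2021.

[17] I. Diakonikolas, C. Tzamos and D. M. Kane, "A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning," *STOC*, 2023. arXiv:2212.03008.

[18] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, 2008.

[19] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, 1986.

[20] J. Aspnes, R. Beigel, M. Furst and S. Rudich, "The expressive power of voting polynomials," *Combinatorica*, 1994.

[21] H. Buhrman, I. Newman, H. Röhrig and R. de Wolf, "Robust polynomials and quantum algorithms," *Theory Comput. Syst.*, 2007.

[22] N. Alon, T. Bohman, R. Holzman and D. J. Kleitman, "On partitions of discrete boxes," *Discrete Math.*, 2002.

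[23] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, 1998.

[24] I. Diakonikolas, D. M. Kane and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[25] I. Diakonikolas, D. M. Kane, V. Kontonis and N. Zarifis, "Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks," *COLT*, 2020.

[26] I. H. Sloan and S. Joe, *Lattice Methods for Multiple Integration*, Oxford University Press, 1994.

[27] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.
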